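\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\title{Convergence of MacKay's re-estimation algorithm\\ for sparse Bayesian learning}
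\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper settles the convergence of MacKay's fixed-point iteration for maximizing the evidence of a Gaussian linear model. The iteration is the classical training algorithm for automatic relevance determination and the relevance vector machine. We prove that the full sequence of iterates converges for every dictionary, every nonzero data vector and every positive initialization. The noise variance may be fixed or re-estimated, no damping is needed, and sufficiently fast decaying errors in the updates are allowed. The result includes the singular case in which the evidence diverges, where the noise variance is shown to vanish quadratically. When each weight has its own variance, we further prove that for every dictionary, almost every data vector and almost every initialization, the limit is a local maximizer of the evidence and is approached geometrically. The proofs combine a descent inequality that involves no condition number with a reduction of the singular case to a perturbed iteration in lower dimension. Examples show that the geometric rate can fail for exceptional data and that convergence can fail under any over-relaxation of the update.
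\end{abstract}

\section{Introduction.}\label{sec:intro}
Gaussian linear models of the form
\begin{align}\label{eq:model}
y=\sum_{i=1}^p\Phi_iw_i+\xi,\qquad w_i\sim N(0,\gamma_iI),
\end{align}
with known feature matrices $\Phi_i$, Gaussian noise $\xi$ and unknown prior variances $\gamma_i$, allow the data to decide how strongly each feature is regularized. The variances are fitted by maximizing the marginal likelihood, or \emph{evidence}. A single variance gives Bayesian ridge regression \cite{MacKay92}. One variance per weight gives automatic relevance determination (ARD) \cite{Neal96}, sparse Bayesian learning \cite{WR04} and, for kernel features, the relevance vector machine \cite{Tipping01,FT01}.

The evidence can be increased by the EM algorithm, but EM is slow. A standard alternative \cite{MacKay92,Tipping01,Bishop06} is MacKay's re-estimation formula
\begin{align}\label{eq:mackay}
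\gamma_i^{\mathrm{new}}=\|\mu_i\|^2/\rho_i,
\end{align}
where $\mu_i$ is the current posterior mean of $w_i$ and $\rho_i$ is its effective number of parameters. All variances, usually including that of the noise, are updated simultaneously. The same rule is used for variance components in statistics \cite{Harville77,Fellner86,Schall91}.

Although \eqref{eq:mackay} has been in use for more than thirty years, its convergence has remained open. Wipf and Nagarajan \cite{WN07} pointed out that it is not guaranteed to reach a local optimum, or even a stationary point, and designed a different algorithm. Yu, Shen and Song \cite{YSS24} again record the absence of a convergence guarantee, and analyze the denoising case, in which the coordinates decouple. Several partial results are available for general dictionaries. Li et al.\ \cite{LMZH16} relate the update to EM, and Wood and Fasiolo \cite{WF17} show that it moves in an ascent direction. Hashemi et al.\ \cite{Hashemi21} interpret it through majorization-minimization, although the surrogate obtained by linearizing in $\log\gamma$ need not be a majorant \cite{YSS24}. There is a valid majorant, whose minimization gives a damped, square-root version of the update \cite{WN07,ZHZL19}. MacKay's step moves to a second point at which this majorant has the same value. It is thus a majorization-equalization step in the sense of F\'evotte and Idier \cite{FI11}, and cannot decrease the evidence; see also \cite{Balaji26}. We do not claim this monotonicity as new.

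Monotonicity leaves three difficulties. First, an equalization step makes no progress on the majorant, so the usual argument does not exclude oscillation. Second, every face of the orthant of variances is invariant, which creates fixed points that are not optimal in any sense. Third, when the noise variance is re-estimated the evidence can be unbounded, and the iterates can approach a singular covariance matrix at which the update is undefined. This happens in noiseless sparse recovery.

In this paper we resolve all three. Our main results are Theorem~\ref{th:conv} and Theorem~\ref{th:generic}. The first shows that the iterates converge, along a path of finite length, with no assumption on the rank, coherence or identifiability of the dictionary. It also applies to approximate updates, such as those in which posterior variances are estimated by sampling \cite{Antoran23}. The second concerns ARD. For every dictionary, and outside null sets of data vectors and initializations, the limit is a local maximizer of the evidence and the rate is geometric. By comparison, EM with fixed noise cannot drive any variance to zero faster than $1/k$. The results concern Gaussian likelihoods. They do not cover the Laplace-approximate updates used in classification, and they do not assert global optimality.

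The first step of the proof is an identity for the gain in evidence, which yields sufficient decrease with a constant free of condition numbers. As long as the covariance stays nonsingular, this can be combined with the \L ojasiewicz inequality as in \cite{AMA05}. We carry out that step for perturbed iterations, absorbing summable errors into the descent inequality, as Ganguly, Mitra and Zhou \cite{GMZ25} do for approximate EM sequences. The perturbed statement is needed even for the exact algorithm. Near a singular covariance, we show that some of the variances vanish quadratically, while the others follow a perturbed MacKay iteration on a subspace. The tool here is the classical uniform bound for weighted least squares \cite{Stewart89,BT90}; a similar quadratic rate is known for FOCUSS \cite{GR97}. Finally, saddle points are excluded by the method of \cite{Lee19}, adapted to a non-invertible map, and by a transversality argument in which only the data vector is perturbed. Leaving the dictionary fixed matters, since kernel dictionaries are not generic matrices.

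\medskip
\noindent\emph{Layout:} Section~\ref{sec:frame} describes the model. The iteration and its convergence are treated in Section~\ref{sec:iter}, the nature of the limit and the rate in Section~\ref{sec:generic}, and examples in Section~\ref{sec:ex}. Appendix~\ref{sec:app} contains three auxiliary results.

\medskip
\noindent\emph{Notations:} $\|\cdot\|$ is the Euclidean or operator norm. For a matrix $A$, $\ran A$ is its range and $A^\dagger$ its pseudoinverse. The symbols $\preceq$ and $\succ$ refer to the positive semidefinite order. Null sets are Lebesgue null sets. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the model, the data and the sequence under study, but never on the iteration index $k$. We write $a\asymp b$ if $cb\le a\le Kb$.

\section{Mathematical Framework}\label{sec:frame}
Let $y\in\R^n$, and let $\Phi_i\in\R^{n\times d_i}$, $i=1,\dots,p$, be nonzero matrices. Put $V_i=\Phi_i\Phi_i^\top$, and let $V_0\succeq0$ be the covariance of $\xi$. With the $w_i$ and $\xi$ independent, the covariance of $y$ in \eqref{eq:model} is
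\[
C(\gamma)=V_0+\sum_{i=1}^p\gamma_iV_i .
\]
Define the convex sets $\cU=\{\gamma\in\R^p:C(\gamma)\succ0\}$ and $\cD=\cU\cap[0,\infty)^p$. Maximizing the evidence amounts to minimizing over $\cD$ the loss
\begin{align}\label{eq:loss}
L(\gamma)=\log\det C(\gamma)+Q(\gamma),\qquad Q(\gamma)=y^\top C(\gamma)^{-1}y .
\end{align}
We use the following functions of $\gamma$, all real analytic on $\cU$:
\begin{align}\label{eq:basic}
z=C^{-1}y,\qquad s_i=\tr(C^{-1}V_i)>0,\qquad m_i=\frac{z^\top V_iz}{s_i},\qquad \mu_i=\gamma_i\Phi_i^\top z,\qquad \rho_i=\gamma_is_i .
\end{align}
Here $\mu_i$ is the posterior mean of $w_i$. If $\gamma_i>0$ and $\Sigma_{ii}$ is the posterior covariance of $w_i$, then $\rho_i=d_i-\tr\Sigma_{ii}/\gamma_i$, which is the usual effective number of parameters. Differentiation gives $\partial_iL=s_i(1-m_i)$. Since a positive semidefinite matrix is bounded by its trace times the identity,
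\begin{align}\label{eq:trace}
V_i\preceq s_iC,\qquad\text{and hence}\qquad 0\le m_i\le Q .
\end{align}

\noindent\emph{Noise model:} The noise variance is treated in one of the two customary ways.

\begin{assumption}\label{as:noise}
We have $y\ne0$, and one of the following holds.
\begin{itemize}
\item[(F)] The noise variance is fixed: $V_0=\sigma^2I$ with $\sigma^2>0$.
\item[(E)] The noise variance is estimated: $V_0=0$ and $\Phi_1=I$, so that $\gamma_1$ is the noise variance.
\end{itemize}
\end{assumption}

We call the model an \emph{ARD model} if every $\Phi_i$, apart from the noise block in case (E), is a single column. General blocks cover grouped features and, after stacking, several measurement vectors that share their variances.

\section{Re-estimation procedure}\label{sec:est}

\subsection{MacKay's iteration}\label{sec:iter}
By \eqref{eq:basic}, the update \eqref{eq:mackay} is the map $T$ given by
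\begin{align}\label{eq:T}
T_i(\gamma)=\gamma_i\,m_i(\gamma),\qquad i=1,\dots,p .
\end{align}
In case (E) we have $\sum_i\Phi_i\mu_i=y$ and $\sum_i\rho_i=n$. Therefore
\[
T_1(\gamma)=\frac{\|y-\sum_{i\ge2}\Phi_i\mu_i\|^2}{n-\sum_{i\ge2}\rho_i},
\]
which is MacKay's rule for the noise variance.

Let $\cS=\{\gamma\in\cD:T(\gamma)=\gamma\}$ be the set of fixed points. It is the zero set in $\cD$ of the function $\delta\ge0$ defined by
\begin{align}\label{eq:delta}
\delta(\gamma)^2=\sum_{i=1}^p\rho_i(1-m_i)^2=\sum_{i=1}^p\frac{\gamma_i}{s_i}(\partial_iL)^2 .
\end{align}
A point of $\cS$ is a \emph{Karush-Kuhn-Tucker (KKT) point} of $L$ on $\cD$ exactly when, in addition, $m_i\le1$ for every $i$.

\begin{definition}\label{def:seq}
A nonnegative sequence $\{\varepsilon_k\}$ is \emph{admissible} if $\sum_k(\sum_{j\ge k}\varepsilon_j^2)^{1/2}<\infty$. An \emph{approximate MacKay sequence} starts from $\gamma^0\in(0,\infty)^p$ and satisfies
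\begin{align}\label{eq:approx}
\gamma_i^{k+1}=(1+e_i^k)\,T_i(\gamma^k),\qquad e_i^k>-1,\quad |e_i^k|\le\varepsilon_k,
\end{align}
for an admissible $\{\varepsilon_k\}$. If all $e_i^k$ vanish, it is the \emph{MacKay sequence} started from $\gamma^0$.
\end{definition}

Any sequence of order $k^{-a}$ with $a>3/2$ is admissible, and so is a sum of two admissible sequences. Under Assumption~\ref{as:noise} the recursion never leaves $\cD$. This is clear in case (F). In case (E), $m_1=\|z\|^2/s_1>0$, so the noise variance stays positive.

\subsection*{Theoretical Analysis}
The first lemma and the first proposition hold for any $V_0\succeq0$, without Assumption~\ref{as:noise}. This generality will be used in the singular case.

\begin{lemma}\label{lem:descent}
Suppose that $\gamma$ and $T(\gamma)$ belong to $\cD$. Then
\begin{align}\label{eq:descent}
L(\gamma)-L(T(\gamma))\ge\min\Big\{1,\ \frac{\delta(\gamma)^2}{1+15\,Q(\gamma)}\Big\}.
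\end{align}
If $V_0=0$, then also $Q(T(\gamma))\le n$.
\end{lemma}

\begin{proof}
Write $C=C(\gamma)$ and set
\[
u=C^{-1/2}y,\qquad A_0=C^{-1/2}V_0C^{-1/2},\qquad A_i=\gamma_iC^{-1/2}V_iC^{-1/2}\quad(i\ge1).
\]
All sums in this proof are over $i\ge1$. We have $A_0+\sum A_i=I$ and $\|u\|^2=Q(\gamma)$, and for $i\ge1$, $\tr A_i=\rho_i$ and $u^\top A_iu=\rho_im_i$. Let
\[
B=C^{-1/2}C(T(\gamma))C^{-1/2}=A_0+\sum m_iA_i\succ0 ,
\]
so that $Q(T(\gamma))=u^\top B^{-1}u$. For $x\in\R^n$, the Cauchy-Schwarz inequality gives
\[
2x^\top A_iu\le2\big(\rho_im_i\,x^\top A_ix\big)^{1/2}\le m_i\,x^\top A_ix+\rho_i,\qquad 2x^\top A_0u\le x^\top A_0x+u^\top A_0u .
\]
Adding these inequalities and taking $x=B^{-1}u$ shows that
\[
J:=\sum\rho_i+u^\top A_0u-u^\top B^{-1}u\ge0 .
\]
If $V_0=0$, then $A_0=0$ and $\sum\rho_i=n$, which proves the last assertion.

Since $B-I=\sum(m_i-1)A_i$, we have
\[
\tr B-n=\sum\rho_i(m_i-1),\qquad u^\top(B-I)u=\sum\rho_im_i(m_i-1).
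\]
Together with $\|u\|^2=u^\top A_0u+\sum\rho_im_i$, these give
\[
J=\|u\|^2-u^\top B^{-1}u-(\tr B-n),\qquad \delta(\gamma)^2=u^\top(B-I)u-(\tr B-n).
\]
Put $D=\tr B-n-\log\det B\ge0$. We obtain the two identities
\begin{align}\label{eq:identities}
L(\gamma)-L(T(\gamma))=J+D,\qquad \delta(\gamma)^2=J+u^\top(B+B^{-1}-2I)u .
\end{align}
If $J+D\ge1$, then \eqref{eq:descent} holds. Otherwise every eigenvalue $b$ of $B$ satisfies $b-1-\log b\le D\le1$, and so $b\ge e^{-2}$. Also
\[
b-1-\log b=\int_1^b\frac{t-1}{t}\,dt\ge\frac{(b-1)^2}{2\max\{1,b\}} .
\]
Hence $b+b^{-1}-2=(b-1)^2/b\le2e^2D\le15D$. By \eqref{eq:identities}, $\delta(\gamma)^2\le J+15Q(\gamma)D\le(1+15Q(\gamma))(J+D)$.
\end{proof}

The next proposition treats perturbed iterations that stay away from singular covariances.

\begin{proposition}\label{prop:regular}
Let $\{\gamma^k\}$ lie in a compact subset of $\cD$ and satisfy
\[
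\gamma_i^{k+1}=\gamma_i^k\big(m_i(\gamma^k)+h_i^k\big),\qquad|h_i^k|\le\eta_k,
\]
where $\{\eta_k\}$ is admissible. Then $\sum_k\|\gamma^{k+1}-\gamma^k\|<\infty$, and the limit $\gamma^*$ belongs to $\cS$. Moreover $m_i(\gamma^*)\le1$ for each $i$ such that $\gamma_i^k>0$ for all $k$.
\end{proposition}

\begin{proof}
We have $\|T(\gamma^k)-\gamma^{k+1}\|\le K\eta_k\to0$. After discarding finitely many terms, we may therefore assume that all $\gamma^k$ and $T(\gamma^k)$ lie in one compact convex subset of $\cD$. On this set $Q$, $\delta$, $s_i$, $1/s_i$ and the first two derivatives of $L$ are bounded. Write $L_k=L(\gamma^k)$ and $\delta_k=\delta(\gamma^k)$. Lemma~\ref{lem:descent} and \eqref{eq:delta} give
\begin{align}\label{eq:steps}
L(T(\gamma^k))\le L_k-c\delta_k^2,\qquad\|T(\gamma^k)-\gamma^k\|\le K\delta_k,\qquad|\gamma_i^k\,\partial_iL(\gamma^k)|\le K\delta_k .
\end{align}
The last two bounds imply $|\gamma_i^k\,\partial_iL(T(\gamma^k))|\le K\delta_k$. Since $\gamma_i^{k+1}-T_i(\gamma^k)=\gamma_i^kh_i^k$, Taylor's formula at $T(\gamma^k)$ yields $L_{k+1}-L(T(\gamma^k))\le K(\delta_k\eta_k+\eta_k^2)$. By Young's inequality, there are $c_1,K_1>0$ such that
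\[
L_{k+1}\le L_k-c_1\delta_k^2+K_1\eta_k^2 .
\]
Put $r_k=(\sum_{j\ge k}\eta_j^2)^{1/2}$. The bounded sequence $L_k+K_1r_k^2$ is nonincreasing. Let $L_*$ be its limit, and set $E_k=L_k+K_1r_k^2-L_*\ge0$. Then $L_k\to L_*$ and
\begin{align}\label{eq:E}
E_k-E_{k+1}\ge c_1\delta_k^2 .
\end{align}

Consider the analytic function $f(\theta)=L(\theta_1^2,\dots,\theta_p^2)$ and the points $\theta^k$ with coordinates $(\gamma_i^k)^{1/2}$. By \eqref{eq:delta},
\[
\|\nabla f(\theta^k)\|^2=4\sum_i\gamma_i^k\big(\partial_iL(\gamma^k)\big)^2\le K\delta_k^2 .
\]
The limit points of $\{\theta^k\}$ form a compact subset of the domain of $f$, on which $f=L_*$. By Lemma~\ref{lem:loj}, there is $\vartheta\in[1/2,1)$ such that $|L_k-L_*|^\vartheta\le K\delta_k$ for large $k$. As $r_k^{2\vartheta}\le r_k$ eventually, it follows that $E_k^\vartheta\le K(\delta_k+r_k)$ for large $k$.

If such a $k$ has $\delta_k>r_k$, then $E_k>0$ by \eqref{eq:E}, and concavity gives
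\[
E_k^{1-\vartheta}-E_{k+1}^{1-\vartheta}\ge(1-\vartheta)\frac{E_k-E_{k+1}}{E_k^\vartheta}\ge c\delta_k .
\]
Thus $\delta_k\le r_k+K(E_k^{1-\vartheta}-E_{k+1}^{1-\vartheta})$ for all large $k$, and $\sum_k\delta_k<\infty$. Since $\|\gamma^{k+1}-\gamma^k\|\le K(\delta_k+r_k)$, the path has finite length. Its limit satisfies $\delta(\gamma^*)=0$, so $\gamma^*\in\cS$.

Finally, suppose that $m_i(\gamma^*)>1$ and that $\gamma_i^k>0$ for all $k$. Then $\gamma_i^{k+1}/\gamma_i^k\to m_i(\gamma^*)>1$, which contradicts boundedness.
\end{proof}

We next establish bounds that remain valid as the covariance degenerates.

\begin{lemma}\label{lem:bounded}
Under Assumption~\ref{as:noise}, the sequences $\gamma^k$, $Q(\gamma^k)$, $m_i(\gamma^k)$ and $z(\gamma^k)$ are bounded along every approximate MacKay sequence.
\end{lemma}

\begin{proof}
For $\gamma\in\cD$, the matrix $C=C(\gamma)$ is a nonnegative combination of the matrices $\phi\phi^\top$, where $\phi$ runs over the columns of $I,\Phi_1,\dots,\Phi_p$. By Lemma~\ref{lem:wls}, there is $M<\infty$ such that
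\begin{align}\label{eq:wls}
\|C^{-1}a\|\le M\,a^\top C^{-1}a
\end{align}
for all $\gamma\in\cD$, whenever $a$ is $y$ or one of these columns.

Let $\phi$ be a column of $\Phi_i$. Then $|\phi^\top z|\le M\|y\|\,\phi^\top C^{-1}\phi$ by \eqref{eq:wls}. Also $\gamma_i\phi^\top C^{-1}\phi\le1$, because $\gamma_i\phi\phi^\top\preceq C$. Hence $\gamma_i(\phi^\top z)^2\le M^2\|y\|^2\phi^\top C^{-1}\phi$. Summing over the columns of $\Phi_i$ and dividing by $s_i$ gives $T_i(\gamma)\le M^2\|y\|^2$. So $\{\gamma^k\}$ is bounded.

In case (F), $Q\le\|y\|^2/\sigma^2$ on $\cD$. In case (E), $C(\gamma^{k+1})\succeq\frac12C(T(\gamma^k))$ once $\varepsilon_k\le1/2$, and Lemma~\ref{lem:descent} gives $Q(\gamma^{k+1})\le2n$. The bounds on $m_i$ and $z$ now follow from \eqref{eq:trace} and from \eqref{eq:wls} with $a=y$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{th:conv}
Suppose that Assumption~\ref{as:noise} holds, and let $\{\gamma^k\}$ be an approximate MacKay sequence. Then $\sum_k\|\gamma^{k+1}-\gamma^k\|<\infty$, so that $\gamma^k$ converges to some $\gamma^*\in[0,\infty)^p$. The posterior means $\mu_i(\gamma^k)$ also converge, to limits $\mu_i^*$. Exactly one of the following holds.
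\begin{enumerate}[label=(\roman*)]
\item $C(\gamma^*)$ is nonsingular. Then $\gamma^*\in\cS$, and $m_i(\gamma^*)\le1$ for each $i$ such that $\gamma_i^k>0$ for all $k$.
\item $W=\ran C(\gamma^*)$ is a proper subspace of $\R^n$. Then the model is of type (E), $L(\gamma^k)\to-\infty$, and $y\in W$. Writing $\cI=\{i:\ran V_i\subset W\}$ and $\nu_k=\sum_{i\notin\cI}\gamma_i^k$, we have
\[
\nu_k\to0,\qquad\nu_{k+1}\le K\nu_k^2,\qquad\sum_{i\in\cI}\Phi_i\mu_i^*=y .
\]
\end{enumerate}
In particular, (ii) can occur only if $y$ lies in one of the finitely many proper subspaces spanned by columns of $\Phi_2,\dots,\Phi_p$.
\end{theorem}

\begin{proof}
The sequence is bounded by Lemma~\ref{lem:bounded}. Suppose first that all its limit points belong to $\cD$, as is always true in case (F). Then its closure is a compact subset of $\cD$. Proposition~\ref{prop:regular} applies with $h_i^k=e_i^km_i(\gamma^k)$ and $\eta_k=K\varepsilon_k$. This gives finite length and (i), and the posterior means converge by continuity.

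Suppose now that some limit point has singular covariance, so that we are in case (E). Among all limit points, choose $\bar\gamma$ for which $C(\bar\gamma)$ has the smallest rank. Put $W=\ran C(\bar\gamma)$, and define $\cI$ and $\nu_k$ from this $W$. Boundedness of $Q(\gamma^k)$ means that $yy^\top\preceq KC(\gamma^k)$. Passing to the limit gives $y\in W$, and in particular $W\neq\{0\}$.

\smallskip
\noindent\emph{Step 1: the variances outside $\cI$ vanish quadratically.}
Fix $i\notin\cI$, and choose $v\perp W$ with $v^\top V_iv>0$. Since $V_jv=0$ for $j\in\cI$, \eqref{eq:trace} gives
\[
v^\top V_iv\le s_i(\gamma^k)\,v^\top C(\gamma^k)v\le Ks_i(\gamma^k)\,\nu_k .
\]
Thus $1/s_i(\gamma^k)\le K\nu_k$. As $z(\gamma^k)$ is bounded, $m_i(\gamma^k)\le K\nu_k$. Summing \eqref{eq:approx} over $i\notin\cI$ shows that $\nu_{k+1}\le K_2\nu_k^2$ for some constant $K_2$.

If $\bar\gamma_i>0$, then $\ran V_i\subset\ran C(\bar\gamma)$. Hence $\bar\gamma_i=0$ for $i\notin\cI$, and $\liminf_k\nu_k=0$. Choose $k_0$ with $K_2\nu_{k_0}\le1/2$. By induction, $K_2\nu_{k_0+j}\le2^{-2^j}$ for $j\ge0$. In particular $\{\nu_k\}$ is summable and admissible.

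\smallskip
\noindent\emph{Step 2: the remaining covariance is uniformly nonsingular on $W$.}
By Step 1, the covariance at every limit point has range contained in $W$. By the choice of $\bar\gamma$, that range equals $W$. Put $C_\cI^k=\sum_{i\in\cI}\gamma_i^kV_i$. By compactness, for large $k$ the eigenvalues of $C_\cI^k$ on $W$ lie in a fixed compact subset of $(0,\infty)$.

Consider the \emph{reduced model} on the Euclidean space $W$, with data $y$, components $V_i$ for $i\in\cI$, and $V_0=0$. Denote its domain by $\cD^W$, and its functions \eqref{eq:basic} by $s_i^W$ and $m_i^W$. We have shown that $\gamma_\cI^k=(\gamma_i^k)_{i\in\cI}$ eventually lies in a compact subset of $\cD^W$.

\smallskip
\noindent\emph{Step 3: the variances in $\cI$ follow the reduced iteration.}
Let $k$ be large, and write $C=C(\gamma^k)$ and $C_\cI=C_\cI^k$. Let each of $a$ and $b$ be either $y$ or a column of some $\Phi_i$ with $i\in\cI$. Both lie in $W$. From $a=C_\cI C_\cI^\dagger a$ we get
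\[
a^\top C^{-1}b-a^\top C_\cI^\dagger b=-(C_\cI^\dagger a)^\top(C-C_\cI)\,C^{-1}b .
\]
Here $\|C-C_\cI\|\le K\nu_k$, and $\|C_\cI^\dagger a\|\le K$ by Step 2. Since $C\succeq C_\cI$ and $b\in W$,
\[
b^\top C^{-1}b=\max_x\,(2x^\top b-x^\top Cx)\le\max_x\,(2x^\top b-x^\top C_\cI x)=b^\top C_\cI^\dagger b\le K .
\]
So $\|C^{-1}b\|\le K$ by \eqref{eq:wls}, and we conclude that
\begin{align}\label{eq:reduced}
|a^\top C^{-1}b-a^\top C_\cI^\dagger b|\le K\nu_k .
\end{align}
For $i\in\cI$, the numerator and denominator of $m_i$ are the sums of $(\phi^\top C^{-1}y)^2$ and of $\phi^\top C^{-1}\phi$ over the columns $\phi$ of $\Phi_i$. The reduced versions of these sums are bounded, and $s_i^W(\gamma_\cI^k)$ is bounded away from zero. Hence \eqref{eq:reduced} gives $|m_i(\gamma^k)-m_i^W(\gamma_\cI^k)|\le K\nu_k$. It follows that
\[
\gamma_i^{k+1}=\gamma_i^k\big(m_i^W(\gamma_\cI^k)+h_i^k\big),\qquad|h_i^k|\le K(\varepsilon_k+\nu_k),\qquad i\in\cI .
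\]
Proposition~\ref{prop:regular}, applied to the reduced model, shows that $\{\gamma_\cI^k\}$ has finite length. Together with Step 1, this shows that $\{\gamma^k\}$ has finite length, and its limit is necessarily $\gamma^*=\bar\gamma$.

Since $\det C(\gamma^k)\to0$ while $Q(\gamma^k)$ is bounded, $L(\gamma^k)\to-\infty$. For $i\notin\cI$ we have $\|\mu_i(\gamma^k)\|\le K\nu_k\to0$. For $i\in\cI$, \eqref{eq:reduced} and Step 2 give $\mu_i(\gamma^k)\to\gamma_i^*\Phi_i^\top C(\gamma^*)^\dagger y$. Letting $k\to\infty$ in $\sum_i\Phi_i\mu_i(\gamma^k)=y$ completes the proof of (ii).
\end{proof}

For the exact algorithm, the possibility that a variance is set to zero in finitely many steps is almost never an obstruction to the KKT conditions.

\begin{corollary}\label{cor:exact}
Under Assumption~\ref{as:noise}, every MacKay sequence converges, and $L(\gamma^k)$ decreases to a limit $L_*\ge-\infty$. In addition, the following hold.
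\begin{enumerate}[label=(\roman*)]
\item For almost every $\gamma^0$, either $L_*=-\infty$ or the limit is a KKT point.
\item Let $\kappa=\|y\|^2/\sigma^2$ in case (F) and $\kappa=n$ in case (E). If $L_*>-\infty$ and $0<\epsilon\le1$, then $\delta(\gamma^k)>\epsilon$ for at most $(1+15\kappa)(L(\gamma^0)-L_*)/\epsilon^2$ indices $k\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Convergence is Theorem~\ref{th:conv}. Monotonicity and (ii) follow from Lemma~\ref{lem:descent}, since $Q(\gamma^k)\le\kappa$ for $k\ge1$.

For (i), each function $m_i\circ T^k$ is analytic on $(0,\infty)^p$. It therefore either vanishes identically or has a null zero set. Take $\gamma^0$ outside the union of these countably many null sets, and suppose that $L_*>-\infty$. Then alternative (i) of Theorem~\ref{th:conv} holds, and only indices $i$ for which some $\gamma_i^k$ vanishes need attention. For such an $i$, there is a $k$ with $m_i(T^k(\gamma^0))=0$, so $m_i\circ T^k$ vanishes on $(0,\infty)^p$. This function is defined and continuous near the fixed point $\gamma^*\in\cU$, which lies in the closure of $(0,\infty)^p$. Hence $m_i(\gamma^*)=0\le1$.
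\end{proof}

\subsection{Local optimality and rate of convergence}\label{sec:generic}
Throughout this section the model is an ARD model of type (F) or (E), and its dictionary is fixed and arbitrary. Since different vectors $\gamma$ may give the same covariance, it is convenient to work with $\ell(C)=\log\det C+y^\top C^{-1}y$. With $z=C^{-1}y$, its first and second derivatives in symmetric directions $V,V'$ are
\begin{align}\label{eq:derivs}
g_V(C,z)=\tr(C^{-1}V)-z^\top Vz,\qquad H(V,V')=2z^\top VC^{-1}V'z-\tr(C^{-1}VC^{-1}V').
\end{align}
Call an index $i$, and its column, \emph{active} at $\gamma$ if $\gamma_i>0$. Let $\cV(\gamma)$ be the linear span of the active $V_i$. We say that $\gamma\in\cS$ is \emph{unstable} if $H(V,V)<0$ for some $V\in\cV(\gamma)$.

\begin{proposition}\label{prop:generic}
For almost every $y$, each $\gamma\in\cS$ that is not unstable has the following properties.
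\begin{enumerate}[label=(\roman*)]
\item $H$ is positive definite on $\cV(\gamma)$.
\item The active columns are linearly independent once parallel columns are identified.
\item $m_j(\gamma)\ne1$ whenever $V_j\notin\cV(\gamma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
There are finitely many possible active sets, so we may fix one. Let $\cV$ be the span of its components.

Let $Z$ be the set of $z\in\R^n$ for which some positive definite $C\in V_0+\cV$ satisfies
\begin{align}\label{eq:critical}
g_V(C,z)=0\qquad\text{for all }V\in\cV .
\end{align}
For fixed $z$, \eqref{eq:critical} says that $C$ is a critical point of $\log\det C-z^\top Cz$ on a convex open subset of $V_0+\cV$. This function has negative definite Hessian. Hence the solution $C=C_z$ is unique, and by the implicit function theorem $Z$ is open and $z\mapsto C_z$ is analytic. Define the analytic maps
\[
Y(z)=C_zz,\qquad G_j(z)=g_{V_j}(C_z,z),\qquad z\in Z .
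\]
They do not depend on $y$. Let $N_j$ be the set of zeros of $G_j$ near which $G_j$ does not vanish identically. It is null, and so is $Y(N_j)$. By Sard's theorem, the critical values of $Y$ also form a null set. Take $y$ outside all these sets.

Let $\gamma\in\cS$ have the given active set and not be unstable. Write $C=C(\gamma)$ and $z=C^{-1}y$. Then $z\in Z$, $C_z=C$ and $Y(z)=y$.

\smallskip
\noindent(i) Suppose that $0\ne V\in\cV$ and $H(V,V')=0$ for all $V'\in\cV$. Put $\dot z=-C^{-1}Vz$. By differentiating \eqref{eq:critical}, the derivative of $C_z$ in the direction $\dot z$ is the unique $\dot C\in\cV$ with
\[
\tr(C^{-1}\dot CC^{-1}V')+2\dot z^\top V'z=0\qquad\text{for all }V'\in\cV .
\]
By \eqref{eq:derivs}, $\dot C=V$, and in particular $\dot z\ne0$. But then $DY(z)\dot z=Vz+C\dot z=0$, contrary to the choice of $y$. So $H$ is nondegenerate on $\cV$. Being positive semidefinite there, it is positive definite.

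\smallskip
\noindent(ii) If $V\in\cV$ and $Vz=0$, then $0\le H(V,V)=-\tr(C^{-1}VC^{-1}V)$, and so $V=0$. Thus $V\mapsto Vz$ is injective on $\cV$. Let $\cV_0\subset\cV$ be the span of the active components other than the noise block. Choose active columns $\phi_1,\dots,\phi_r$ such that the matrices $\phi_i\phi_i^\top$ form a basis of $\cV_0$; we allow $r=0$. Their images $(\phi_i^\top z)\phi_i$ are linearly independent, and hence so are the $\phi_i$. A rank-one element of $\cV_0$ is then a multiple of a single $\phi_i\phi_i^\top$. So every active column is parallel to one of $\phi_1,\dots,\phi_r$.

\smallskip
\noindent(iii) Suppose that $m_j(\gamma)=1$, that is, $G_j(z)=0$. By the choice of $y$, $G_j$ vanishes in a neighborhood of $z$. We show that this forces $V:=V_j$ to lie in $\cV$.

We first parametrize solutions of \eqref{eq:critical} near $(C,z)$. Put $\Phi=(\phi_1,\dots,\phi_r)$ and $\Psi=\Phi(\Phi^\top\Phi)^{-1}$, and let $P$ be the orthogonal projection onto $(\ran\Phi)^\perp$. Let $\sigma^2\ge0$ be the noise variance at $\gamma$, which we now hold fixed. By (ii), $C=C[t^0]$ for some $t^0\in(0,\infty)^r$, where $C[t]=\sigma^2I+\Phi\diag(t)\Phi^\top$. For every $t\in(0,\infty)^r$,
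\[
C[t]^{-1}=\Psi R(t)\Psi^\top+\sigma^{-2}P,\qquad R(t)=\big(\diag(t)+\sigma^2(\Phi^\top\Phi)^{-1}\big)^{-1}.
\]
If $\sigma^2=0$, then $r=n$ and $P=0$, and all terms containing $\sigma^{-2}$ are omitted. Define
\[
q_i(t)=\operatorname{sign}(\phi_i^\top z)\,R_{ii}(t)^{1/2},\qquad z[t,w]=\Psi q(t)+w,\qquad w\in\ran P .
\]
By \eqref{eq:critical}, $(\phi_i^\top z)^2=R_{ii}(t^0)$, so that $z=z[t^0,Pz]$. For any symmetric matrix $A$,
\begin{align}\label{eq:gA}
g_A\big(C[t],z[t,w]\big)=a_A(t)-2w^\top A\Psi q(t)+\sigma^{-2}\tr(PA)-w^\top Aw,
\end{align}
where $a_A(t)=\tr\big[\Psi^\top A\Psi\,\big(R(t)-q(t)q(t)^\top\big)\big]$. This expression vanishes for all $(t,w)$ if $A\in\cV_0$. The functions $q$ and $a_A$ are analytic on $(0,\infty)^r$. Since $\tau R(\tau t)\to\diag(t)^{-1}$ as $\tau\to\infty$,
\begin{align}\label{eq:scaling}
\sqrt\tau\,q(\tau t)\to\bar q(t),\qquad\tau\,a_A(\tau t)\to-\sum_{i\ne l}(\Psi^\top A\Psi)_{il}\,\bar q_i(t)\bar q_l(t),
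\end{align}
where $\bar q_i(t)=\operatorname{sign}(\phi_i^\top z)\,t_i^{-1/2}$. As $t$ varies, $\bar q(t)$ fills an open orthant of $\R^r$. There are two cases.

\emph{Case 1: $\cV=\cV_0$.} Every pair $(C[t],z[t,w])$ solves \eqref{eq:critical}. So \eqref{eq:gA} with $A=V$ vanishes for all $(t,w)$ near $(t^0,Pz)$. Its quadratic part in $w$ gives $PVP=0$, and since $V\succeq0$, also $PV=0$. Set $\lambda=0$.

\emph{Case 2: $\cV=\cV_0\oplus\R I$.} Injectivity of $A\mapsto Az$ on $\cV$ gives $Pz\ne0$. Hence $r<n$ and $\sigma^2>0$. Put $\beta(t)=a_I(t)+(n-r)/\sigma^2$. By \eqref{eq:gA} with $A=I$, the pair $(C[t],z[t,w])$ solves \eqref{eq:critical} exactly when $\|w\|^2=\beta(t)$. In particular $\beta(t^0)=\|Pz\|^2>0$. Take $t$ near $t^0$ and $w=\beta(t)^{1/2}\omega$, where $\omega$ is a unit vector of $\ran P$ near $Pz/\|Pz\|$. Then \eqref{eq:gA} vanishes for $A=V$, and squaring gives
\begin{align}\label{eq:squared}
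4\beta(t)\big(\omega^\top V\Psi q(t)\big)^2=\big(a_V(t)+\sigma^{-2}\tr(PV)-\beta(t)\,\omega^\top V\omega\big)^2 .
\end{align}
Both sides are analytic in $t$, so \eqref{eq:squared} holds on all of $(0,\infty)^r$. Replace $t$ by $\tau t$ and let $\tau\to\infty$. By \eqref{eq:scaling}, $\beta(\tau t)=(n-r)/\sigma^2+O(1/\tau)$ and the left side tends to zero. Therefore
\[
\omega^\top V\omega=\lambda:=\tr(PV)/(n-r).
\]
The right side is then $O(\tau^{-2})$. Multiplying by $\tau$ and passing to the limit gives $\omega^\top V\Psi\bar q(t)=0$ for all $t$, so $\omega^\top V\Psi=0$. The positive multiples of the allowed $\omega$ fill an open subset of $\ran P$. Hence $PVP=\lambda P$ and $PV\Psi=0$, that is, $P(V-\lambda I)=0$.

In both cases $\lambda I\in\cV$, and $A=V-\lambda I$ satisfies $PA=0$. On the solutions just considered, $g_A=0$, and \eqref{eq:gA} reduces to $a_A(t)=0$. This holds for $t$ near $t^0$, and hence for all $t$. By \eqref{eq:scaling}, the symmetric matrix $\Psi^\top A\Psi$ is diagonal. Since $\Phi\Psi^\top=I-P$, we get $A=\Phi(\Psi^\top A\Psi)\Phi^\top\in\cV_0$. Thus $V\in\cV$.
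\end{proof}

We next show that unstable fixed points are almost never reached. Some care is needed in case (E), where $T$ is invariant under scaling and its Jacobian is singular everywhere.

\begin{lemma}\label{lem:avoid}
Suppose that $\Phi_i^\top y\ne0$ for all $i$. Then the set of $\gamma^0\in(0,\infty)^p$ whose MacKay sequence converges to an unstable point of $\cS$ is null.
\end{lemma}

\begin{proof}
Let $\bar\gamma\in\cS$ be unstable, with active set $S$. For $j\notin S$, the $j$th row of $DT(\bar\gamma)$ vanishes off the diagonal. Since $m_i=1-\partial_iL/s_i$, and $\partial_iL(\bar\gamma)=0$ for $i\in S$, the $S\times S$ block of $DT(\bar\gamma)$ is
\[
I-\diag(\bar\gamma_i/s_i)_{i\in S}\,\big(H(V_i,V_l)\big)_{i,l\in S}.
\]
The last matrix has a negative eigenvalue, and so does its product with a positive diagonal matrix. Thus $DT(\bar\gamma)$ has an eigenvalue greater than one. By Lemma~\ref{lem:trap}, there is an open ball around $\bar\gamma$ such that the set $\cT$ of points whose orbits never leave it is null. Countably many of the concentric open balls of half the radius cover the unstable points. It therefore suffices to fix one ball, and to show that almost no orbit eventually stays in its half-ball.

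Define $F:\cU\to\R^p$ by $F=T$ in case (F), and by $F=T/m_1$ in case (E). This map is analytic on the connected set $\cU$. In case (F), $DF(0)=\diag(m_i(0))$. In case (E), $DF=\diag(m_i/m_1)$ at the point $(1,0,\dots,0)$. At these points $z$ is a multiple of $y$, so both matrices are invertible by hypothesis. Hence $\det DF$ vanishes only on a null set. By the inverse function theorem, preimages of null sets under $F$, and so under its iterates, are null.

In case (F), an orbit that eventually stays in the half-ball meets $\cT$, and we are done. In case (E), $T(a\gamma)=T(\gamma)$ for all $a>0$. Consequently $F^k(\gamma^0)$ is a positive multiple of $\gamma^k$. Let
\[
N=\big\{\gamma:\ \{a>0:a\gamma\in\cT\}\text{ has positive measure}\big\}.
\]
This set is invariant under positive scaling, and it is null by Fubini's theorem. If the orbit stays in the half-ball from time $k$ on, then $a\gamma^k\in\cT$ for all $a$ near $1$. So $\gamma^k\in N$, and hence $F^k(\gamma^0)\in N$. For each $k$, this confines $\gamma^0$ to a null set.
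\end{proof}

We now have the ingredients for the second main result. Its sparsity assertion is of the kind proved for local optima in \cite{WR04}; the point here is that the algorithm reaches such an optimum.

\begin{theorem}\label{th:generic}
Fix any ARD model of type (F) or (E). For almost every $y\in\R^n$ and almost every $\gamma^0\in(0,\infty)^p$, the MacKay sequence has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Its limit $\gamma^*$ belongs to $\cD$ and is a local maximizer of the evidence on $\cD$.
\item The columns active at $\gamma^*$ are linearly independent once parallel columns are identified.
\item There are $K<\infty$ and $\zeta\in(0,1)$ such that $\|\gamma^k-\gamma^*\|\le K\zeta^k$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $y$ outside the proper subspaces of Theorem~\ref{th:conv}, outside the null set of Proposition~\ref{prop:generic}, and with $\Phi_i^\top y\ne0$ for all $i$. By Theorem~\ref{th:conv}, Corollary~\ref{cor:exact} and Lemma~\ref{lem:avoid}, for almost every $\gamma^0$ the limit $\gamma^*$ is a KKT point in $\cS$ that is not unstable. Proposition~\ref{prop:generic} then gives (ii).

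Write $\cV=\cV(\gamma^*)$, $C_*=C(\gamma^*)$ and $\cO=\{j:V_j\notin\cV\}$. At $C_*$, the derivative of $\ell$ vanishes on $\cV$, and $H$ is positive definite on $\cV$. For $j\in\cO$ we have $\gamma_j^*=0$, and $\partial_jL(\gamma^*)>0$ by the KKT conditions and Proposition~\ref{prop:generic}(iii). For $\gamma\in\cD$ near $\gamma^*$, write
\[
C(\gamma)=C_*+A+\sum_{j\in\cO}\gamma_jV_j,\qquad A=\sum_{i\notin\cO}(\gamma_i-\gamma_i^*)V_i\in\cV,\qquad\nu=\sum_{j\in\cO}\gamma_j .
\]
Taylor's formula gives $\ell(C_*+A)-\ell(C_*)\asymp\|A\|^2$. The derivatives of $\ell$ in the directions $V_j$, $j\in\cO$, are positive near $C_*$, so $\ell(C(\gamma))-\ell(C_*+A)\asymp\nu$. Thus
\begin{align}\label{eq:growth}
L(\gamma)-L(\gamma^*)\asymp\|A\|^2+\nu,
\end{align}
which proves (i).

Let $S$ be the active set of $\gamma^*$. For $i\in S$,
\[
\partial_iL(\gamma)=H(V_i,A)+O(\|A\|^2+\nu).
\]
These $V_i$ span $\cV$, on which $H$ is nondegenerate. Hence $\sum_{i\in S}(\partial_iL(\gamma))^2\ge c\|A\|^2-K\nu^2$ near $\gamma^*$. Keeping only the indices in $S\cup\cO$ in \eqref{eq:delta}, and shrinking the neighborhood, we obtain
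\[
\delta(\gamma)^2\ge c\Big(\sum_{i\in S}(\partial_iL(\gamma))^2+\nu\Big)\ge c(\|A\|^2+\nu)\ge c\big(L(\gamma)-L(\gamma^*)\big).
\]
Put $E_k=L(\gamma^k)-L(\gamma^*)\ge0$. For large $k$, \eqref{eq:steps} gives $E_k-E_{k+1}\ge c\,\delta(\gamma^k)^2\ge cE_k$. So $E_k$ decays geometrically. Also $\|\gamma^{k+1}-\gamma^k\|\le K\delta(\gamma^k)\le KE_k^{1/2}$, and summing over the tail proves (iii).
\end{proof}

\subsection{Examples}\label{sec:ex}
We give three models that delimit the results, followed by a comparison with EM.

\begin{enumerate}
\item \textbf{Model 1 - Exceptional data:} Take type (F) with $n=p=1$ and $\Phi_1=\sigma^2=y=1$. Then $T(\gamma)=\gamma/(1+\gamma)$, so $\gamma^k=\gamma^0/(1+k\gamma^0)$. The geometric rate of Theorem~\ref{th:generic} therefore does not extend to every $y$.

\item \textbf{Model 2 - A singular limit:} Take type (E) with $n=p=2$ and $\Phi_2=y=(1,0)^\top$. Then
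\[
T_1(\gamma)=\frac{\gamma_1^2}{(\gamma_1+\gamma_2)(2\gamma_1+\gamma_2)},\qquad T_2(\gamma)=\frac{\gamma_2}{\gamma_1+\gamma_2}.
\]
The ratio $x_k=\gamma_1^k/\gamma_2^k$ satisfies $x_{k+1}=x_k^2/(1+2x_k)$. Every MacKay sequence converges to $(0,1)$. Thus alternative (ii) of Theorem~\ref{th:conv} occurs, and its quadratic order is exact.

\item \textbf{Model 3 - Over-relaxation:} Consider the update $\gamma_i\mapsto\gamma_im_i^\alpha$. The square-root algorithm of \cite{WN07,ZHZL19} has $\alpha=1/2$, and MacKay's has $\alpha=1$. We show that no $\alpha>1$ gives convergence for all models. Take type (F) with $\sigma^2=1$, $p=1$, $n=N+1$, $V_1=\diag(1,1/N,\dots,1/N)$ and $y=(a,0,\dots,0)^\top$. Then
\[
m_1(\gamma)=\frac{a^2}{h(\gamma)},\qquad h(\gamma)=1+\gamma+\frac{(1+\gamma)^2}{1+\gamma/N}.
\]
The function $h$ is strictly increasing. Choose $a^2=h(\sqrt N)$, so that the only fixed points are $0$ and $\sqrt N$. The derivative of the update at $0$ is $m_1(0)^\alpha>1$. At $\sqrt N$ it equals $1-\alpha\sqrt N\,h'(\sqrt N)/h(\sqrt N)$, which tends to $1-2\alpha<-1$ as $N\to\infty$. For large $N$ both fixed points are repelling, so a positive orbit converges only if it lands exactly on $\sqrt N$. The update is analytic and nonconstant, so this happens for at most countably many initial values.
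\end{enumerate}

Finally, consider an ARD model of type (F). The EM update is $\gamma_i\mapsto\mu_i^2+\Sigma_{ii}$, where $\Sigma$ is the posterior covariance of the weights \cite{Tipping01}. Since $\Sigma_{ii}\ge1/(\Sigma^{-1})_{ii}=(1/\gamma_i+\|\Phi_i\|^2/\sigma^2)^{-1}$, the EM iterates satisfy
\[
\gamma_i^k\ge\big(1/\gamma_i^0+k\|\Phi_i\|^2/\sigma^2\big)^{-1}.
\]
EM therefore needs at least order $1/\epsilon$ iterations to come within $\epsilon$ of any solution that prunes a feature. In the setting of Theorem~\ref{th:generic}, MacKay's algorithm comes within $\epsilon$ of its limit in $O(\log(1/\epsilon))$ iterations.

\appendix
\section{Appendix}\label{sec:app}
\subsection{Auxiliary Results}

The first lemma is a form of the uniform bound for weighted least squares \cite{Stewart89}. The determinantal proof follows the idea of \cite{BT90}.

\begin{lemma}\label{lem:wls}
Fix $a,a_1,\dots,a_N\in\R^n$. There is $M<\infty$ such that $\|C^{-1}a\|\le M\,a^\top C^{-1}a$ for every positive definite matrix $C=\sum_lt_la_la_l^\top$ with all $t_l\ge0$.
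\end{lemma}

\begin{proof}
For $J\subset\{1,\dots,N\}$ with $|J|=n-1$, let $A_J$ be the matrix with columns $a_l$, $l\in J$, and put $t_J=\prod_{l\in J}t_l$. For $b\in\R^n$, the Cauchy-Binet formula gives
\[
(\det C)\,b^\top C^{-1}a=\det(C+ab^\top)-\det C=\sum_{|J|=n-1}t_J\det(A_J,a)\det(A_J,b).
\]
Only those $J$ with $\det(A_J,a)\ne0$ contribute. Choose $M$ such that $|\det(A_J,b)|\le M|\det(A_J,a)|$ for these finitely many $J$ and all unit vectors $b$. For unit $b$, the sum is then at most
\[
M\sum_Jt_J\det(A_J,a)^2=M(\det C)\,a^\top C^{-1}a .
\]
Divide by $\det C$ and take the supremum over $b$.
\end{proof}

\begin{lemma}\label{lem:loj}
Let $f$ be real analytic near a compact set $\Omega\subset\R^p$, and suppose that $f=f_*$ on $\Omega$. There are $\vartheta\in[1/2,1)$ and $K<\infty$ such that $|f-f_*|^\vartheta\le K\|\nabla f\|$ on a neighborhood of $\Omega$.
\end{lemma}

\begin{proof}
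When $\Omega$ is a single point, this is \L ojasiewicz's gradient inequality \cite{Loj63}. In general, cover $\Omega$ by finitely many such neighborhoods, each so small that $|f-f_*|\le1$ on it, and take the largest exponent and the largest constant.
\end{proof}

The last lemma is the part of the center-stable manifold theorem that we need. We include the standard cone argument because the map is not assumed to be invertible.

\begin{lemma}\label{lem:trap}
Let $f$ be a $C^1$ map from a neighborhood of $\bar x\in\R^p$ to $\R^p$, with $f(\bar x)=\bar x$. Suppose that $\Lambda=Df(\bar x)$ has an eigenvalue of modulus greater than one. Then there is an open ball centered at $\bar x$ such that the points whose orbits never leave it form a null Borel set.
\end{lemma}

\begin{proof}
Write $\R^p=E_u\oplus E_c$, where $E_u\ne\{0\}$ and $E_c$ are the invariant subspaces of $\Lambda$ for the eigenvalues of modulus greater than one and at most one. There are $a>b>1$ and norms on these subspaces such that $|\Lambda u|\ge a|u|$ on $E_u$ and $|\Lambda v|\le b|v|$ on $E_c$. Give $\R^p$ the norm $\max\{|u|,|v|\}$. Choose $\eta>0$ with $a-\eta>b+\eta$, and a ball around $\bar x$ on which $f-\Lambda$ is $\eta$-Lipschitz in this norm. The set of points whose orbits stay in the ball is a countable intersection of open sets.

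Suppose that two distinct points of this set have difference $(u,v)$ with $|u|\ge|v|$. The difference $(u',v')$ of their images satisfies
\[
|u'|\ge(a-\eta)|u|\ge(b+\eta)|u|\ge|v'| .
\]
By induction, the distance between the two orbits grows at least like $(a-\eta)^k|u|$, which is impossible in a ball. Hence $|u|<|v|$ for any two distinct points. The set is therefore the graph of a Lipschitz function on a subset of the proper subspace $E_c$, and so it is null.
\end{proof}

\end{document}
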